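# Sharp Limits on Voxelwise Hidden-Data Spaces for Maximum-Likelihood PET Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A less informative complete-data space gives a faster expectation-maximization (EM) algorithm. In positron-emission tomography (PET), the usual way to remove information is to share the Poisson background counts among the voxels. We determine how much more can be gained from hidden data of any regular distribution, provided that the $n$ voxels have independent components. Speed is measured at positive images by the large-sample convergence rate, computed from expected Fisher information. The largest possible speed-up over the best sharing of the background is $\pi^{-2}\ln^2 n+O(\ln n)$. We prove this limit for every system matrix, and we match it with a non-Poisson space for an artificial system. We also show that, with $N$ rays, each such space is matched to within a factor $O(\log^2N)$, at all positive images simultaneously, by a single sharing of the background.

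## I. INTRODUCTION

Since the work of Shepp and Vardi [1], the standard complete-data spaces for emission tomography have given each voxel its own independent hidden variables. The M-step of the EM algorithm [2] then separates into one-dimensional problems. The ML-IA and ML-IB algorithms of Politte and Snyder [3] both have this form. Fessler [4] showed that deleting extraneous hidden data improves the asymptotic rate at an interior estimate, and on that basis recommended ML-IB; see also [5].

Later, Fessler and Hero [6,7] went below the information of ML-IB by merging background events with the events from each voxel. Meng and van Dyk [8] developed the general strategy of minimizing information over a parametric family of augmentations, and Yu [9] applied it to mixture proportions. These results compare specified spaces or optimize within a specified family. They leave open whether hidden data of a different kind could do much better.

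In this paper we answer that question for regular spaces with independent voxel components. Theorem 1 bounds their information from below in terms of the Poisson spaces that share out the background. Theorem 2 gives a bound that holds for all positive images at once. Theorem 3 constructs a space that beats every sharing of the background by an unbounded factor as $n$ grows. It attains the leading constant of Theorem 1 and the order of Theorem 2. We know of no earlier bound or separation of this kind.

## II. THEORY

### A. Voxelwise spaces

The measurements are independent counts

$$Y_i\sim\mathrm{Poisson}(\bar y_i),\qquad \bar y_i=\sum_{j=1}^n a_{ij}\lambda_j+r_i,\qquad i=1,\dots,N. \tag{1}$$

Here $a_{ij}\ge0$ and $r_i\ge 0$ are known, and $\mathbf A=(a_{ij})$ has no zero row or column. The Fisher information of $\mathbf Y$ is $\mathbf F(\lambda)=\mathbf A'\,\mathrm{diag}(1/\bar y_i)\,\mathbf A$.

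We call $\mathbf X=(X_0,X_1,\dots,X_n)$ a *voxelwise space* if:

1. its components are independent, and the law of $X_0$ does not involve $\lambda$;
2. for $j\ge1$, $X_j$ has a density that depends only on $\lambda_j>0$, has fixed support, is continuously differentiable in $\lambda_j$, and has locally bounded Fisher information $I_j(\lambda_j)$;
3. for a fixed map $h$, the vector $h(\mathbf X)$ has the law (1) for every $\lambda\in(0,\infty)^n$.

The components may have any dimension and need not be exponential families. Condition 2 permits differentiation under the integral sign, so the score of $\mathbf Y$ is the conditional mean of the score of $\mathbf X$. This gives the data-processing inequality (cf. [6])

$$\mathbf F(\lambda)\preceq \mathbf D(\lambda)\triangleq\mathrm{diag}(I_j(\lambda_j))\qquad\text{for all }\lambda>0. \tag{2}$$

In particular $I_j>0$. Our lower bounds use only (2).

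At a regular interior fixed point, EM has root-convergence factor $\rho(\mathbf I-\mathbf Q^{-1}\mathbf L)$, where $\mathbf Q$ and $\mathbf L$ are the negative Hessians of the E-step function and of the log-likelihood [2,4]. At the true image these Hessians have expectations $\mathbf D$ and $\mathbf F$. Throughout, we use the large-sample factor obtained by substituting the expectations. It equals $1-\gamma_{\mathbf X}$, where

$$\gamma_{\mathbf X}(\lambda)\triangleq\min_{x\ne0}\frac{x'\mathbf F(\lambda)x}{x'\mathbf D(\lambda)x}.$$

We call $\gamma_{\mathbf X}$ the *speed*. When it is small, the asymptotic iteration count is proportional to its reciprocal.

A *splitting* is an array $m_{ij}\ge0$, zero where $a_{ij}=0$, with $\sum_ja_{ij}m_{ij}\le r_i$ for each $i$. It defines a voxelwise space in which $X_j$ consists of independent counts $\mathrm{Poisson}(a_{ij}(\lambda_j+m_{ij}))$ and $X_0$ holds the unused background. The information for voxel $j$ at $\lambda_j=t$ is

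$$J_j(t;m)=\sum_i\frac{a_{ij}}{t+m_{ij}},$$

and we write $\gamma_m$ for the speed. ML-IB is the case $m=0$. Offsets that do not depend on the ray give the simultaneous-update spaces of [7].

### B. The bound at a given image

**Lemma 1:** *Let $\mathcal T$ be a set of pairs $(j,t)$ with $t>0$. Suppose that*

$$\min_m\sum\mu_{jt}J_j(t;m)\le C\sum\mu_{jt}I_j(t)$$

*for all finitely supported weights $\mu\ge0$ on $\mathcal T$. Then one splitting satisfies $J_j(t;m)\le CI_j(t)$ throughout $\mathcal T$.*

*Proof:* The splittings form a compact convex set, on which each $J_j(t;\cdot)$ is continuous and convex. The minimax theorem gives the conclusion for each finite subset of $\mathcal T$, and the finite intersection property gives it for $\mathcal T$. ∎

We need the matrix form of Arveson's distance formula [10], which also follows by iterating Parrott's theorem [11]. Matrix norms are spectral norms.

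**Completion Theorem:** *Let entries $T_{ij}$ be specified for $j\le s_i$. If, for each $s$, the block with rows $\{i:s_i\ge s\}$ and columns $\{j\le s\}$ has norm at most 1, then the remaining entries can be chosen so that the whole matrix has norm at most 1.*

The next lemma combines this with the classical logarithmic bound for triangular truncation [12,13].

**Lemma 2:** *Under the same hypothesis, suppose that the $s_i$ take $p$ distinct values, and set $T_{ij}=0$ for $j>s_i$. Then $\|\mathbf T\|\le1+\pi^{-1}\ln p$.*

*Proof:* Discard the zero columns $j>\max s_i$, and let $\tilde{\mathbf T}$ be a completion of norm at most 1. Rank the $p$ values in increasing order. Let $\alpha_i$ be the rank of $s_i$, and let $\alpha'_j$ be the rank of the least value that is at least $j$. Then $T_{ij}=\chi(\alpha_i-\alpha'_j)\tilde T_{ij}$, where $\chi$ is the indicator of $\{0,\dots,p-1\}$ modulo $2p$.

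Expand $\chi$ in its discrete Fourier series. Each character multiplies $\tilde{\mathbf T}$ on the left and right by diagonal unitary matrices, so

$$\|\mathbf T\|\le\sum_k|\hat\chi_k|=\frac12+\frac1{2p}\sum_{k=1}^p\csc\frac{(2k-1)\pi}{2p}=\frac12+\frac1{2p}\sum_{k=1}^p\cot\frac{(2k-1)\pi}{4p}.$$

The last equality pairs $k$ with $p+1-k$. The last sum, divided by $p$, is the Lebesgue constant for $p$ Chebyshev nodes, which is at most $1+(2/\pi)\ln p$ [14]. ∎

**Theorem 1:** *Let $K=1+\pi^{-1}\ln\min(n,N)$. For every voxelwise space and every $\lambda>0$, there is a splitting $m$ such that*

$$J_j(\lambda_j;m)\le(K^2+K+1)\,I_j(\lambda_j)\qquad\text{for all }j.$$

*Hence $\gamma_{\mathbf X}(\lambda)\le(K^2+K+1)\gamma_m(\lambda)$.*

*Proof:* Write $D_j=I_j(\lambda_j)$. By Lemma 1 and continuity, it suffices to find, for each positive vector $v$, a splitting with

$$\sum_jv_j^2J_j(\lambda_j;m)\le(K^2+K+1)V,\qquad V\triangleq\sum_jD_jv_j^2.$$

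Number the voxels so that $u_j=v_j/\lambda_j$ is nonincreasing, and put $\Lambda_i(s)=r_i+\sum_{j\le s}a_{ij}\lambda_j$. Apply (2) to a vector $x$ supported on the first $s$ voxels, and let the other intensities tend to zero. This leaves $D_1,\dots,D_s$ unchanged, so, with $0/0=0$,

$$\sum_i\frac{\big(\sum_{j\le s}a_{ij}x_j\big)^2}{\Lambda_i(s)}\le\sum_{j\le s}D_jx_j^2. \tag{3}$$

For each ray, choose $0<\tau_i\le\max\{u_j:a_{ij}>0\}$ to solve

$$\sum_ja_{ij}(v_j/\tau_i-\lambda_j)_+=r_i.$$

Set $m_{ij}=(v_j/\tau_i-\lambda_j)_+$ where $a_{ij}>0$, and let $s_i$ be the number of $j$ with $u_j\ge\tau_i$. Then $\sum_{j\le s_i}a_{ij}v_j=\tau_i\Lambda_i(s_i)>0$. Substitution gives $\sum_jv_j^2J_j=V_1+V_2$, where

$$V_1=\sum_i\tau_i^2\Lambda_i(s_i)=\sum_i\frac{\big(\sum_{j\le s_i}a_{ij}v_j\big)^2}{\Lambda_i(s_i)},\qquad V_2=\sum_i\sum_{j>s_i}a_{ij}\lambda_ju_j^2.$$

To bound $V_1$, put $T_{ij}=a_{ij}/\sqrt{\Lambda_i(s_i)D_j}$ for $j\le s_i$. Since $\Lambda_i(s_i)\ge\Lambda_i(s)$ when $s_i\ge s$, inequality (3) verifies the hypothesis of Lemma 2. Thus $V_1=\|\mathbf T\mathbf D^{1/2}v\|^2\le K^2V$.

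To bound $V_2$, put

$$z_i(\sigma)=\sum_{j:u_j>\sigma}a_{ij}\lambda_j,\qquad e_i(\sigma)=\frac{z_i(\sigma)^2}{r_i+z_i(\sigma)}.$$

By (3) with $x=\lambda$, we have $\sum_ie_i(\sigma)\le\sum_{u_j>\sigma}D_j\lambda_j^2$. Hence $\sum_i\int_0^\infty2\sigma e_i\,d\sigma\le V$. Also $z_i-e_i=r_iz_i/(r_i+z_i)\le\sqrt{r_ie_i}$. The Cauchy–Schwarz inequality now gives

$$V_2\le\sum_i\int_0^{\tau_i}2\sigma z_i\,d\sigma\le V+\Big(V\sum_ir_i\tau_i^2\Big)^{1/2}\le V+\sqrt{VV_1}\le(1+K)V.\qquad∎$$

### C. One splitting for all images

The splitting in Theorem 1 depends on the image. A general space might still have a large advantage by being good at many images at once. To limit this advantage, we first show that (2) forces the voxels to share the background variance. Let $a_j$ denote column $j$ of $\mathbf A$. For $w\in[0,\infty)^N$, define

$$\beta_j(w)=\sup_{t>0}\Big\{\frac{\langle a_j,w\rangle^2}{I_j(t)}-t\sum_ia_{ij}w_i^2\Big\}.$$

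**Lemma 3:** *We have $\beta_j(w)\ge0$ and $\sum_j\beta_j(w)\le\sum_ir_iw_i^2$. If $c>0$ and $w_i\le c/t$ for all $i$, then*

$$c\langle a_j,w\rangle\le c^2I_j(t)+\sqrt{c^2I_j(t)\,\beta_j(w)}. \tag{4}$$

*Proof:* Letting $t\to0$ shows that $\beta_j\ge0$. Inequality (2) says that $\mathrm{diag}(\bar y_i)^{-1/2}\mathbf A\mathbf D^{-1/2}$ is a contraction. So is its transpose, and therefore

$$\sum_j\frac{\langle a_j,w\rangle^2}{I_j(\lambda_j)}\le\sum_j\lambda_j\sum_ia_{ij}w_i^2+\sum_ir_iw_i^2.$$

Taking the supremum over each $\lambda_j$ separately gives the second claim. Finally, $x=\langle a_j,w\rangle$ satisfies $x^2\le I_j(t)(cx+\beta_j(w))$, which implies (4). ∎

The dyadic step below is the Rademacher–Menshov device, used as in square-variation estimates [15].

**Theorem 2:** *For every voxelwise space there is one splitting $m$ such that*

$$J_j(t;m)\le C_NI_j(t)\quad\text{for all }j\text{ and }t>0,\qquad C_N=11(5+\log_2N)^2.$$

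*Hence $\gamma_{\mathbf X}(\lambda)\le C_N\gamma_m(\lambda)$ for all $\lambda>0$.*

*Proof:* We check the hypothesis of Lemma 1 for finitely supported measures $\mu_1,\dots,\mu_n$ on $(0,\infty)$. By continuity we may assume that none is zero. Put

$$V=\sum_j\int I_j\,d\mu_j,\qquad \Phi_j(x)=\int\frac{d\mu_j(t)}{t+x},\qquad\Psi_j(\tau)=\min_{x\ge0}\{\Phi_j(x)+\tau^2x\}.$$

Minimizing $\sum_{ij}a_{ij}\Phi_j(m_{ij})$ is a smooth convex problem with linear constraints. Its Lagrange multipliers $\tau_i^2$ are positive, since each $\Phi_j'<0$. The minimum equals

$$\sum_{ij}a_{ij}\Psi_j(\tau_i)-B,\qquad B\triangleq\sum_ir_i\tau_i^2. \tag{5}$$

We must show that (5) is at most $C_NV$.

*Step 1: discretization.* Fix $j$, and suppress it in the notation for $c_k$, $t_k$ and $u_k$. Let $c_0^2$ be the mass of $\mu_j$, and let $c_k=2^{-k}c_0$. Let $q$ be the nondecreasing quantile function that carries Lebesgue measure on $(0,c_0^2]$ to $\mu_j$. For $k\ge1$, let $t_k$ minimize $I_j$ among the values of $q$ on $(c_{k+1}^2,c_k^2]$.

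That interval has length $\frac34c_k^2$. The next interval to its right has length $3c_k^2$, and $q\ge t_k$ there. Consequently

$$W_j\triangleq\sum_{k\ge1}c_k^2I_j(t_k)\le\frac43\int I_j\,d\mu_j,\qquad\Phi_j(x)\le3\sum_{k\ge1}\frac{c_k^2}{t_k+x}.$$

Let $u_k$ be the largest integer power of 2 not exceeding $c_k/t_k$. Let $k(\tau)$ be the least $k\ge1$ with $u_k\ge\tau$. If there is none, put $k(\tau)=\infty$ and $c_\infty=0$.

Take $x=2c_{k(\tau)}/\tau$ in the definition of $\Psi_j$. The terms with $k\ge k(\tau)$, together with $\tau^2x$, contribute at most $4c_{k(\tau)}\tau$. Each remaining term has $u_k<\tau$ and is at most $6c_ku_k$. Let $\mathcal K$ contain the first index for each distinct value of $u_k$. Summing geometric series gives

$$\Psi_j(\tau)\le4c_{k(\tau)}\tau+12\sum_{k\in\mathcal K}c_ku_k\mathbf 1\{\tau>u_k\}. \tag{6}$$

Write $W=\sum_jW_j\le\frac43V$.

*Step 2: the first term of (6).* Number the rays so that $\tau_i$ is nondecreasing, and let $d=\lceil\log_2N\rceil+1$. Take the usual $d$ levels of dyadic intervals of indices. For each voxel, the sets $\{i:k(\tau_i)=k\}$ are disjoint intervals, and each is a disjoint union of at most $2d$ dyadic intervals $\Delta$.

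For such a $\Delta$ and finite $k$, the vector $w^\Delta_i=\tau_i\mathbf 1\{i\in\Delta\}$ is bounded by $u_k\le c_k/t_k$, so (4) applies. A voxel uses each $\Delta$ at most once, and Lemma 3 gives $\sum_\Delta\sum_j\beta_j(w^\Delta)\le dB$. Summing (4) and using Cauchy–Schwarz,

$$\sum_{ij}a_{ij}c_{k(\tau_i)}\tau_i\le2dW+d\sqrt{2WB}.$$

*Step 3: the second term of (6).* For each integer power $u$ of 2, put $w_i^u=u\mathbf 1\{\tau_i>u\}$. Lemma 3 gives $\sum_u\sum_j\beta_j(w^u)\le\frac43B$. A voxel uses each $u$ at most once, and $w_i^{u_k}\le c_k/t_k$. Hence (4) gives

$$\sum_j\sum_{k\in\mathcal K}c_k\langle a_j,w^{u_k}\rangle\le W+\sqrt{4WB/3}.$$

Combining the steps, (5) is at most

$$(8d+12)W+(4\sqrt2\,d+8\sqrt3)\sqrt{WB}-B\le\big[8d+12+(2\sqrt2\,d+4\sqrt3)^2\big]W.$$

This is at most $8(d+3)^2W\le C_NV$. ∎

## III. PET RECONSTRUCTION WITH NON-POISSON HIDDEN DATA

We now show that the logarithms are necessary. A splitting must divide the background once and for all. In the space constructed below, the division depends on the hidden data. A bright voxel floods some rays with its own noise, so the other voxels need almost no information to generate those rays. They can then spend a fixed amount of information on whichever rays remain. Write $H_n=1+\frac12+\dots+\frac1n$.

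**Theorem 3:** *Let $n\ge2$ and $0<\delta\le1$. There are a system (1) with $N=2n$, a voxelwise space $\mathbf X$, and a box $\prod_j[b_j,2b_j]$ of positive images, such that for every $\lambda$ in the box,*

$$\max_jI_j(\lambda_j)\le\pi^2+2\delta,\qquad\gamma_{\mathbf X}(\lambda)\ge\frac{\delta}{\pi^2+3\delta},$$

*whereas every splitting $m$ satisfies*

$$\max_jJ_j(\lambda_j;m)\ge(H_n-1)^2,\qquad\gamma_m(\lambda)\le\frac{\delta+2/n}{(H_n-1)^2}.$$

The space must reproduce (1) exactly at every positive image, including those outside the box. Two lemmas make this possible. The first rounds a Gaussian variable and occasionally replaces the result, an idea used for Poisson sampling by Ahrens and Dieter [16]. We need the replacement to carry little information.

**Lemma 4:** *Fix $0<\epsilon\le1/10$ and let $r$ be sufficiently large. For $\nu\ge r$, let $U\sim\mathcal N(\nu,(1-2\epsilon)r)$. There is a "patch" $P\in\{*,0,1,\dots\}$ such that:*

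*(i) the variable $Z$, equal to $\lfloor U\rfloor$ if $P=*$ and to $P$ otherwise, is exactly $\mathrm{Poisson}(\nu)$;*

*(ii) the conditional law of $P$ given $U$ is smooth in $\nu$, its support does not depend on $\nu$, and its expected Fisher information $\iota(\nu)$ is locally bounded;*

*(iii) $\limsup r\,\iota(\nu)\le20\epsilon$ as $r\to\infty$ and $\nu/r\to1$.*

*Proof:* Let $p(k)$ be the $\mathrm{Poisson}(\nu)$ probabilities. Let $G(k)=\Pr\{\lfloor U\rfloor=k\}$ for $|k-r|\le\epsilon r$, and let $G(k)=0$ otherwise. For $k$ in this window and $x\in[k,k+1)$, Taylor's theorem gives

$$k\ln\frac k\nu-k+\nu\le\frac{(k-\nu)^2}{2(1-\epsilon)r}\le\frac{(x-\nu)^2}{2(1-2\epsilon)r}+\frac{1+1/\epsilon}{2(1-\epsilon)r}.$$

By Stirling's formula, $p\ge(1-o(1))\sqrt{(1-2\epsilon)/(1+\epsilon)}\;G$, uniformly in $k$ and $\nu\ge r$. Thus $p\ge(1-2\epsilon)G$ for large $r$. With $\kappa=1-3\epsilon$, the remainder $R=p-\kappa G$ is positive and satisfies $R\ge\epsilon G$.

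If $\lfloor U\rfloor$ lies in the window, set $P=*$ with probability $\kappa$. In all other cases, which have total probability $\sum R$, draw $P$ independently from $R/\sum R$. Then $Z$ has law $\kappa G+R=p$, which proves (i).

Let a dot denote $\partial/\partial\nu$. Put $g=\dot p/p=(k-\nu)/\nu$. In the window, put $\tilde g=\dot G/G$, which equals $(k-\nu+\xi)/((1-2\epsilon)r)$ for some $\xi\in[0,1]$. Since $\dot R=Rg+\kappa G(g-\tilde g)$,

$$\iota=\sum\frac{\dot R^2}{R}-\frac{(\sum\dot R)^2}{\sum R}\le2\sum Rg^2+\frac2\epsilon\sum G(g-\tilde g)^2.$$

Here $\sum Rg^2\le1/\nu$, and the last sum has finitely many terms. This gives (ii).

In the limit of (iii), $r^{-1}\sum G(k)(k-\nu)^2\to1-2\epsilon$. Hence

$$r\sum Rg^2\to1-\kappa(1-2\epsilon)\le5\epsilon,\qquad r\sum G(g-\tilde g)^2\to\frac{4\epsilon^2}{1-2\epsilon}\le5\epsilon^2,$$

and (iii) follows. ∎

**Lemma 5:** *If $C\sim\mathrm{Poisson}(\nu)$ and $B\sim\mathrm{Bin}(l,\frac12)$ are independent, then the Fisher information of $C+B$ about $\nu$ is $O(1/l)$, uniformly for $\nu\ge1$.*

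*Proof:* Using $\dot p(k)=p(k-1)-p(k)$ and shifting the index in the convolution, the score of $C+B$ is

$$E\Big\{\frac{2B-l-1}{l-B+1}+\mathbf 1\{B=l\}\frac C\nu\;\Big|\;C+B\Big\}.$$

Separating the cases $B\le3l/4$ and $B>3l/4$, the first term has second moment at most $16(l+1)/l^2+l^2e^{-l/8}$. The second term has second moment $2^{-l}(1+1/\nu)$. ∎

*Proof of Theorem 3:* Fix $\epsilon\le1/10$ so small that

$$\frac{\pi^2}{1-2\epsilon}+20\pi^2n\epsilon<\pi^2+\delta. \tag{7}$$

Let $M\ge n$ be a large integer. All limits below are as $M\to\infty$, with $n$, $\delta$ and $\epsilon$ fixed.

*The system.* Put $b_j=M^{3j}$, $\rho_i=M^{3i+1}$ and $l_i=M^{6i+3}$. For $i\le n$, set

$$r_i=\rho_i^2,\qquad a_{ij}=\begin{cases}\rho_i/(i-j+1),&j\le i,\\ \rho_i,&j>i.\end{cases}$$

Ray $n+j$ sees only voxel $j$, with coefficient $\sqrt\delta\,\rho_j$ and background $\rho_j^2$.

For each $s$ we divide the background of rays $s,\dots,n$ among voxels $1,\dots,s$, using the weights from the standard proof of Hilbert's inequality. For $j\le s\le i\le n$, put $x=i-s+\frac12$, $y=s-j+\frac12$, and

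$$r_{ij}^s=\frac{r_i}{\pi}\,\frac{\sqrt{x/y}}{x+y},\qquad\text{so that}\qquad\frac{a_{ij}^2}{r^s_{ij}}=\pi\,\frac{\sqrt{y/x}}{x+y}.$$

The function $y\mapsto\sqrt{x/y}/(x+y)$ is convex and has integral $\pi$ over $(0,\infty)$. Its sum over the positive half-integers is therefore at most $\pi$. Hence

$$\sum_{j\le s}r_{ij}^s\le r_i,\qquad\sum_{i=s}^n\frac{a_{ij}^2}{r_{ij}^s}\le\pi^2. \tag{8}$$

*The hidden data.* The component $X_j$ has five parts. They are independent, except that part (b) decides whether part (c) is present.

(a) The count $Y_{n+j}$.

(b) Independent counts $E_{ij}\sim\mathrm{Poisson}(2a_{ij}\lambda_j)$ for $i<j$. Call voxel $j$ *bright* if $E_{ij}\ge i\,l_i$ for all $i<j$. Voxel 1 is always bright.

(c) Only if voxel $j$ is not bright, independent counts $C_{ij}\sim\mathrm{Poisson}(a_{ij}\lambda_j)$ for $j\le i\le n$.

(d) Independent sums $S_{ij}=\mathrm{Poisson}(a_{ij}\lambda_j)+\mathrm{Bin}(l_i,\frac12)$ for $j\le i\le n$. The summands are not recorded.

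(e) Finitely many samples of one Brownian motion with drift $\lambda_j$ and unit variance, together with patches, as follows.

For each $s\ge j$, mark off consecutive time intervals starting at 0, one for each $i=s,\dots,n$, of lengths $\ell=a_{ij}^2/((1-2\epsilon)r^s_{ij})$. Record the path at all their endpoints. By (8), these lie in $[0,\pi^2/(1-2\epsilon)]$. It is essential that every $s$ reuses the same path.

If $\zeta$ is the increment over one of these intervals, then

$$U=r^s_{ij}+a_{ij}\zeta/\ell\sim\mathcal N\big(a_{ij}\lambda_j+r^s_{ij},\,(1-2\epsilon)r^s_{ij}\big).$$

Record a patch from Lemma 4 for each such $U$, drawing the patches independently given the path. This produces variables $Z^s_{ij}\sim\mathrm{Poisson}(a_{ij}\lambda_j+r^s_{ij})$. For fixed $s$ they are independent.

All five parts satisfy condition 2 of Section II-A on $(0,\infty)$.

*The map to the measurements.* The counts $Y_{n+j}$ are given by (a). Let $s$ be the largest index of a bright voxel, and put $E_i=\sum_{j>i}E_{ij}$. The component $X_0$ supplies the independent randomization used below. There are two cases.

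**Case 1:** If $i<s$, then $E_i\ge E_{is}\ge i\,l_i$, and we set

$$Y_i=\sum_{j\le i}S_{ij}+\mathrm{Bin}(E_i-i\,l_i,\tfrac12)+\mathrm{Poisson}(r_i).$$

The $i\,l_i$ omitted coin tosses are supplied by the $S_{ij}$.

**Case 2:** If $s\le i\le n$, then $C_{ij}$ is present for $s<j\le i$, and we set

$$Y_i=\sum_{j\le s}Z^s_{ij}+\sum_{s<j\le i}C_{ij}+\mathrm{Bin}(E_i,\tfrac12)+\mathrm{Poisson}\Big(r_i-\sum_{j\le s}r^s_{ij}\Big).$$

The last mean is nonnegative by (8).

Condition on all the $E_{ij}$, which fixes $s$. The $Y_i$ are then independent. In both cases, $Y_i$ has the law of the independent sum

$$\mathrm{Bin}(E_i,\tfrac12)+\mathrm{Poisson}\Big(r_i+\sum_{j\le i}a_{ij}\lambda_j\Big).$$

The $E_i$ are independent Poisson variables with means $2\sum_{j>i}a_{ij}\lambda_j$. Removing the conditioning gives exactly (1), for every $\lambda>0$.

*The information of $X_j$.* By the chain rule, we may add the contributions of the parts. Uniformly on the box:

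- Part (a) contributes at most $\delta$.
- Part (b) contributes $\sum_{i<j}2a_{ij}/\lambda_j\le2n/M^2$.
- Each $E_{ij}$ has mean at least $2M^{6i+4}\ge2i\,l_i$. By the Chernoff bound, part (c) is present with probability at most $ne^{-M}$. It contributes at most $n^2M^{3n+1}e^{-M}$.
- By Lemma 5, part (d) contributes $O(\sum_i\rho_i^2/l_i)=O(1/M)$.
- The Brownian samples contribute the last sampling time, which is at most $\pi^2/(1-2\epsilon)$.
- Since $a_{ij}\lambda_j/r^s_{ij}=O(1/M)$, each patch contributes at most $(20\epsilon+o(1))a_{ij}^2/r^s_{ij}$. By (8), the patches contribute at most $20\pi^2n\epsilon+o(1)$ in total.

By (7), $I_j\le\pi^2+2\delta$ for large $M$. The last $n$ rays give $\mathbf F\succeq(\delta-o(1))\mathbf I$, and the bound on $\gamma_{\mathbf X}$ follows.

*The information of a splitting.* For $i\le n$, Cauchy–Schwarz and the constraint on $m$ give

$$\sum_{j\le i}\frac{a_{ij}}{\lambda_j+m_{ij}}\ge\frac{\big(\sum_{j\le i}a_{ij}\big)^2}{r_i+\sum_{j\le i}a_{ij}\lambda_j}=(1-o(1))H_i^2,$$

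uniformly in $m$ and on the box. Since $\sum_{i\le n}H_i=(n+1)H_n-n$, we have $\sum_{i\le n}H_i^2>n(H_n-1)^2$. Thus $\sum_jJ_j\ge n(H_n-1)^2$ for large $M$.

Finally we bound $\mathrm{tr}\,\mathbf F$. Each ray $i<n$ has $\bar y_i\ge\rho_i\lambda_n\ge M^2\rho_i^2$ and contributes $o(1)$. Ray $n$ contributes at most $\pi^2/6$, and the last $n$ rays contribute at most $n\delta$. Therefore

$$\gamma_m\le\min_j\frac{F_{jj}}{J_j}\le\frac{\mathrm{tr}\,\mathbf F}{\sum_jJ_j}\le\frac{n\delta+2}{n(H_n-1)^2}.\qquad∎$$

**Corollary:** *Let $\Gamma_n$ be the supremum of $\gamma_{\mathbf X}(\lambda)/\max_m\gamma_m(\lambda)$ over all systems (1) with $n$ voxels and $\mathbf A$ of full column rank, all voxelwise spaces, and all $\lambda>0$. Then*

$$\Gamma_n=\frac{\ln^2n}{\pi^2}+O(\ln n).$$

*Proof:* Theorem 1 gives the upper bound. Theorem 3 with $\delta=n^{-1/2}$ gives

$$\Gamma_n\ge\frac{(H_n-1)^2}{(\pi^2+3\delta)(1+2\delta)}.\qquad∎$$

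Since $N=2n$ in Theorem 3, the order $\log^2N$ in Theorem 2 is also best possible.

## IV. DISCUSSION

Among voxelwise spaces, sharing out the background can be suboptimal, but only by a squared logarithm. For a positive $128\times128$ image, Theorem 1 limits the further gain in speed to a factor below 22, for any scanner.

In two common situations the limit is smaller. If there is no background, Lemma 3 with $w_i=1$ gives $I_j(t)\ge\sum_ia_{ij}/t$, so ML-IB is already the least informative voxelwise space. If instead $r_i\ge f\bar y_i$ on every ray for some $f>0$, then the choice $m_{ij}=r_iv_j/(\mathbf Av)_i$ gives $\sum_jv_j^2J_j\le v'\mathbf Fv/f$. By (2) and Lemma 1, the factor in Theorem 1 can then be replaced by $1/f$.

The example in Section III is meant only to establish sharpness. It has an enormous dynamic range, it does not model a physical scanner, and we make no claim about the cost of its E-step.

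Our comparisons concern expected information at positive images. The root-convergence factor for one particular noisy scan may differ from its large-sample value, and we do not treat the boundary estimates discussed in [4]. The lower bounds also rely on each $I_j$ depending on $\lambda_j$ alone. They do not cover dependent voxel components, or algorithms such as SAGE [7] that alternate among several hidden-data spaces. An EM method that improves the large-sample speed by more than these factors must therefore leave the class of regular voxelwise spaces.
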